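# Hidden Confounding Costs One Derivative: Finite-Sample Rates for Neural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural causal models bound a causal effect by optimizing it over generative models that follow the causal graph and fit the data. With Lipschitz regularization the method is consistent, but for continuous variables a rate was known only without hidden confounders. We prove rates for every identifiable effect in every graph, with arbitrary latent distributions. If the mechanisms are $s$-smooth and the graph has depth $r$, the effect is Hölder continuous in the Wasserstein distance with exponent $1/(1+s^{-1}+\dots+s^{-r})$. This exponent is attained for every $r$ and $s$. We also show that Lipschitz smoothness is a statistical threshold. With $d$ observed variables, the best estimator needs about $\delta^{-e}$ samples to reach accuracy $\delta$ on the worst graph, where $e=d/(s-1)+O(\log d)$ for $s>1$, $e=\Theta(d^2)$ for $s=1$, and $e$ is exponential in $d$ for $s<1$. Neural causal models attain these orders when the Wasserstein constraint is replaced by one that resolves causes more finely than their effects.

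## 1 Introduction

Neural Causal Models (NCMs) [3, 23] give one procedure for causal inference in all graphs. Given a class $\mathcal C$ of neural generative models that follow the graph, and the empirical law $P_n$ of $n$ observations, one solves

$$
\min_{M\in\mathcal C}\ /\ \max_{M\in\mathcal C}\ \ \text{effect}(M)\qquad\text{subject to}\quad \operatorname{dist}(P^M,P_n)\le\alpha_n. \tag{1}
$$

No identification formula is needed. If the effect is identifiable, both values should approach it.

Tan, Blanchet and Syrgkanis [21] proved that they do, provided that the networks are Lipschitz regularized. Without hidden confounders, they showed that the effect is $1/2$-Hölder in the Wasserstein distance and deduced the rate $\sqrt{\alpha_n}$ (their Proposition 4.3 and Corollary 4.4). They left finite-sample guarantees under hidden confounding as an open problem.

The problem is already difficult for identifiable effects. Identification formulas are built from conditional distributions, and under hidden confounding smooth mechanisms do not make these smooth. A tiny change in an observed variable can reveal a large change in a latent one. In addition, a fitted network need not have a density at all.

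We solve the problem for identifiable effects. Our contributions are the following.

- We bound the Wasserstein modulus of continuity of every identifiable effect (Theorem 3.1). Only the true model needs overlap, and nothing is assumed about the latent variables.
- We show that the exponent is sharp at every depth and smoothness (Theorem 3.3). The square-root law fails in a graph with three nodes.
- We derive finite-sample guarantees for (1), including a faster rate for a new constraint (Theorem 4.1).
- We prove a lower bound for all estimators (Theorem 4.2). Its sample exponent matches the upper bound up to an additive constant that does not depend on the number of covariates.

The results fall into three regimes.

| Mechanisms | Wasserstein exponent at depth $r$ | Worst-case sample exponent with $d$ variables |
|---|---|---|
| $s>1$ | greater than $1-1/s$ | $d/(s-1)+O(\log d)$ |
| $s=1$ (Lipschitz) | $1/(r+1)$ | $\Theta(d^2)$ |
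| $s<1$ | $\Theta(s^r)$ | $\Theta(s^{-d})$ |

For comparison, take $s\ge1$, one treatment and no hidden confounders. Adjusting for the non-descendants of the treatment is then an $s$-smooth regression problem, with sample exponent at most $d/s+2$ [20]. In the worst case, hidden confounding therefore costs one derivative. Lipschitz mechanisms have none to spare, and the exponent becomes quadratic. Since identified effects are a special case of sharp bounds, the lower bounds also limit any general guarantee for partial identification.

**Related Work.** Identifiability was characterized in [11, 19, 22], and our proof follows the calculus of c-factors of Tian and Pearl [22]. Instability of identified effects is studied in [4, 16, 18]. For discrete variables, [5] gives sample complexity bounds. Double machine learning covers all identifiable effects [12], but it assumes convergence rates for the conditional distributions, which smooth mechanisms do not supply. Rates for transport-based bounds with smooth densities are given in [14].

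The closest stability results are [21] and the work of Blanchet, Larsson, Park and Wiesel [6]. The latter bounds the adapted Wasserstein distance by the square root of the ordinary one when the *observed* conditional kernels are Lipschitz. Sobolev densities are treated in [1], and continuity of effects in a graph-adapted distance in [7]. In these results the exponent does not depend on depth.

Our statistical lower bound uses moment-matching priors [13] placed in small cells, as in lower bounds for nonparametric functionals [17]; see [2, 10] for recent work on rough designs. It also uses a collider of the kind found in the napkin graph [15].

**Organization of this paper.** Section 2 fixes the model. Section 3 states the stability results and Section 4 the finite-sample results. All proofs are in the appendix.

## 2 Preliminary

**Definition 2.1** (Structural Causal Model). Let $\mathcal G$ be an acyclic directed mixed graph on a set $V$ of $d$ nodes. A Structural Causal Model (SCM) on $\mathcal G$ has finitely many independent latent variables $U$, with values in standard Borel spaces.

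- A continuous node takes the value $X_v=f_v(X_{\mathrm{Pa}(v)},U)\in[0,1]$.
- A categorical node is drawn from a fixed finite subset of $[0,1]$ with probabilities $\pi_v(\cdot\mid X_{\mathrm{Pa}(v)},U)$, using fresh noise.

Two nodes may use the same latent variable only if a bidirected edge joins them. An NCM is an SCM whose latent variables are uniform and whose mechanisms $f_v,\pi_v$ are neural networks.

A vector variable is represented by its coordinates. Fix an outcome $Y$ and a treatment set $T\not\ni Y$. The target is the dose-response function

$$\theta_M(t)=\mathbb E_M[Y(t)].$$

We delete all nodes that are not ancestors of $Y$.

Call a function *$(s,L)$-smooth* if its derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. For $s=1$ this means $L$-Lipschitz.

**Assumption 2.2** (Smoothness). For every value of the latent variables and categorical parents, $f_v$ and $\pi_v$ are $(s,L)$-smooth in the continuous parents, and $\pi_v\ge 1/L$.

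**Assumption 2.3** (Overlap). The observational law $P^M$ has a density in $[1/\Lambda,\Lambda]$ with respect to the uniform law.

Throughout, $s,L>0$ and $\Lambda>1$. We write $\mathfrak M$ for the SCMs on $\mathcal G$ that satisfy Assumption 2.2, and $\mathfrak M_\Lambda$ for those that satisfy both assumptions. Our positivity conditions are stronger than those of [21], but we drop their conditions on the dimension, law and Lipschitz influence of the latent variables.

For $A\subseteq V$, the *districts* of $A$ are the bidirected components of the subgraph induced by $A$. A subset of $A$ is *ancestral in $A$* if it contains every parent in $A$ of its nodes. A set is *reachable* if it is obtained from $V$ by repeatedly passing to a district or an ancestral subset.

**Definition 2.4** (Identifiability). Let $A^*$ consist of $Y$ and the nodes outside $T$ with a directed path to $Y$ avoiding $T$. The effect is *identifiable* if every district of $A^*$ is reachable.

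This is the condition under which the ID algorithm succeeds. It is equivalent to nonparametric identifiability of the law of $Y(t)$ [11, 19].

**Definition 2.5** (Depth and effective dimension). The *level* $\ell(v)$ is $0$ if $v=Y$ or $v$ is categorical. Otherwise it is one plus the largest level of a child of $v$. Put

$$
\sigma_j=\sum_{i=1}^j s^{-i},\qquad r=\max_v\ell(v),\qquad D=\sum_v\sigma_{\ell(v)}.
$$

We call $r$ the *depth* and $D$ the *effective dimension*.

**Notations.** $W$ is the Wasserstein-1 distance. Integrals and the norm $\|\cdot\|_1$ use the uniform law unless another measure is shown. Thus $\|\theta_M-\theta_{M'}\|_1$ controls all averages and contrasts with bounded weights, including the average treatment effect of a categorical treatment. Constants $C$ and $O(\cdot)$ may depend on $\mathcal G$, the categorical supports, $s,L,\Lambda$ and fixed polynomial degrees. They never depend on the models, $\delta$ or $n$.

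## 3 Stability of Identifiable Effects

**Theorem 3.1.** Suppose that the effect is identifiable. For all $M\in\mathfrak M_\Lambda$ and $M'\in\mathfrak M$,

$$
\|\theta_M-\theta_{M'}\|_1\le C\,W(P^M,P^{M'})^{1/(1+\sigma_r)}.
$$

The law of $M'$ may be singular, as it often is for a neural generator.

### 3.1 Matching Moments on a Graded Grid

On a cell of side $h$, a mechanism is a polynomial up to an error $h^s$. We want this error to be a fraction $\delta$ of the cell size of the child. Starting from size $1$ at the outcome, this forces size $\delta^{\sigma_j}$ at level $j$.

For $\delta\in(0,1]$, let $N_j=\lceil\delta^{-\sigma_j}\rceil$, and let $h_v=1/N_{\ell(v)}$ for continuous $v$. A *cell* $c$ specifies a grid point $c_v\in\{0,h_v,\dots,1\}$ for each continuous node and a category $c_v$ for each categorical node. Its local coordinates are $z_v=(x_v-c_v)/h_v$ for continuous $v$.

Fix a smooth even function $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. The functions

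$$\chi_c(x)=\prod_{v\text{ continuous}}\chi(z_v)\prod_{v\text{ categorical}}\mathbf 1\{x_v=c_v\}$$

also sum to one. Let $\mathcal P_m$ be the polynomials in $z$ of degree at most $m$ in each coordinate, with the supremum norm over $|z|_\infty\le1$. For a signed measure $\nu$, define

$$
\|\nu\|_{\delta,m}=\sum_c\ \sup_{p\in\mathcal P_m,\ \|p\|\le1}\Big|\int\chi_c\,p\,d\nu\Big| .
$$

**Theorem 3.2.** Suppose that the effect is identifiable. There are $m$ and $C$ such that, for all $\delta\in(0,1]$, $M\in\mathfrak M_\Lambda$ and $M'\in\mathfrak M$,

$$
\|\theta_M-\theta_{M'}\|_1\le C\big(\delta+\|P^M-P^{M'}\|_{\delta,m}\big).
$$

The main step is to divide one c-factor out of a product of two. Each factor may be arbitrarily rough in its own variables, and each may take inputs from the other. We show that on a graded cell both can be replaced by polynomials without changing the local moments by more than $O(\delta)$. Overlap then turns the division into a well-conditioned linear system.

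### 3.2 Sharpness of the Exponent

Let $\mathcal G_r$ be the chain of continuous nodes

$$X_r\to X_{r-1}\to\dots\to X_1=T\to X_0=Y,$$

with one hidden confounder shared by the even nodes and another by the odd nodes. Its depth is $r$. The effect is identifiable, because the even nodes form a district in which $\{Y\}$ is ancestral.

**Theorem 3.3.** Let $r\ge1$. For every sufficiently small $\varepsilon>0$ there are $M,M'\in\mathfrak M_\Lambda$ on $\mathcal G_r$ such that

$$
W(P^M,P^{M'})\le\varepsilon,\qquad\Big|\int(\theta_M-\theta_{M'})\Big|\ge C^{-1}\varepsilon^{1/(1+\sigma_r)}.
$$

The case $r=2$ is adjustment for one covariate that shares a latent cause with the outcome. Its Lipschitz exponent is exactly $1/3$. The same examples apply if we add all forward edges and intervene on all odd nodes. This is a longitudinal model identified by the g-formula.

## 4 Finite-Sample Guarantees

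Let $P_n$ be the empirical law of $n$ independent draws from $P=P^{M^*}$, where $M^*\in\mathfrak M_\Lambda$.

**Theorem 4.1.** Suppose that the effect is identifiable and $\mathcal C\subseteq\mathfrak M$.

1. Use $W$ in (1). On the event $W(P_n,P)\le\alpha_n$, every feasible $M$ satisfies $\|\theta_M-\theta_{M^*}\|_1\le C\alpha_n^{1/(1+\sigma_r)}$.
2. Use $\|\cdot\|_{\delta_n,m}$ in (1), with $\delta_n=n^{-1/(D+2)}$ and $m$ from Theorem 3.2. Let $\alpha_n\ge C_0\delta_n$ for a sufficiently large constant $C_0$. Suppose that some $M\in\mathcal C$ has $W(P^M,P)\le\delta_n^{1+\sigma_r}$. With probability at least $1-e^{-n\alpha_n^2/8}$, the program is feasible and every feasible $M$ satisfies $\|\theta_M-\theta_{M^*}\|_1\le C\alpha_n$.
3. The minimax risk $\mathcal R_n=\inf_{\hat\theta}\sup_{M^*\in\mathfrak M_\Lambda}\mathbb E\|\hat\theta-\theta_{M^*}\|_1$ is at most $Cn^{-1/(D+2)}$.

In part 1, the sampling error is $O(n^{-1/d})$ for $d\ge3$ [8]. Errors from simulation or Sinkhorn regularization add to the radius. The approximation condition of part 2 holds for sufficiently wide tanh networks, after doubling $L$ (Lemma D.4).

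For $s>1$ we have $D\le d/(s-1)$. Every identifiable effect in every graph is then estimable at the rate

$$n^{-(s-1)/(2(s-1)+d)},$$

which is the classical nonparametric rate with one derivative fewer.

We next show that a variable at level $r$ can really cost $\sigma_r$ dimensions. For $r\ge2$ and $p\ge1$, build $\mathcal G_{r,p}$ from $\mathcal G_{r-1}$ by adding:

- continuous parents $Z_0,\dots,Z_p$ of $X_{r-1}$, which share a third hidden confounder;
- a continuous parent $\Omega$ of $Z_0$, which depends on both the even and the odd confounder.

The set $\{X_0,\dots,X_{r-1},\Omega\}$ is a district in which the original chain is ancestral, so the effect is identifiable. The graph has $d=p+r+2$ nodes and $D=p\sigma_r+\sigma_1+\dots+\sigma_{r+1}$.

**Theorem 4.2.** On $\mathcal G_{r,p}$, for every $\eta>0$ there is $C$ such that

$$\mathcal R_n\ge C^{-1}n^{-1/(p\sigma_r)-\eta}.$$

The same bound holds for estimating the single number $\int\theta_{M^*}$.

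The models used in Theorems 3.3 and 4.2 are uniformly Lipschitz in their latent variables. These have dimension $O(d)$ and densities bounded below on finitely many cubes. For $s=1$, the latent-variable assumptions of [21] therefore do not remove either lower bound.

Let $n(\delta)$ be the least $n$ with $\mathcal R_n\le\delta$. Let $e_s(d)$ be the supremum of $\limsup_{\delta\to0}\log n(\delta)/\log(1/\delta)$ over identifiable effects in graphs with $d$ nodes.

**Corollary 4.3.** For $d\ge5$, with implied constants depending only on $s$:

- if $s>1$, then $e_s(d)=d/(s-1)+O(\log d)$;
- if $s=1$, then $\lfloor(d-2)^2/4\rfloor\le e_1(d)\le d(d-1)/2+2$;
- if $s<1$, then $e_s(d)=\Theta(s^{-d})$.

Learning the whole observational law to Wasserstein accuracy $\delta$ takes $O(\delta^{-d})$ samples. In a Lipschitz model, one identified number can be far harder to learn.

## 5 Conclusion

Under overlap, neural causal estimation has a polynomial rate for every identifiable effect. Lipschitz regularization lies on the threshold where the Hölder exponent starts to vanish with depth. When the true mechanisms allow it, regularizing any higher order of smoothness removes this decay. The fitting criterion should also resolve upstream variables more finely than downstream ones.

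Our sharpness results are worst-case statements over graphs. We have not determined the exponent of each individual graph, or the leading constant of $e_1(d)$, which lies between $1/4$ and $1/2$. Our upper bounds do not cover non-identifiable effects, and we do not analyze algorithms for solving (1).

## A Proof of the Stability Theorems

For $H\subseteq V$, let $P_H$ be the law of $X$ when every node outside $H$ is replaced by an independent uniform draw. Then $P_V$ is the observational law, and the density of $P_H$, if it exists, is the c-factor of $H$. Primes refer to $M'$.

We write $A=H\sqcup K$ for a partition with no bidirected edge between its parts. The latent variables entering $H$ are then independent of those entering $K$.

We may take $\delta$ small, since the quantities to be bounded are at most $2$.

### A.1 Polynomial Surrogates in One Cell

Fix a model in $\mathfrak M$ and a cell $c$. Freeze the categorical coordinates at $c$.

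For continuous $v$, let $J_v$ be the part of $[-1,1]$ on which $c_v+h_vz_v\in[0,1]$. It is $[-1,1]$, $[0,1]$ or $[-1,0]$. Let $\mu_v=\chi(z_v)\,dz_v$ on $J_v$, and write $\langle\cdot\rangle$ for integration against $\mu=\bigotimes\mu_v$ on $J=\prod J_v$. For categorical $v$, let $h_v$ be the reciprocal of the number of categories. Put

$$
h_H=\prod_{v\in H}h_v,\qquad \mathcal L_H(p)=h_V^{-1}\int\chi_c\,p\,dP_H .
$$

If $P_H$ has density $q$, then $\mathcal L_H(p)=\langle pq\rangle$. We add a superscript $c$ when the cell matters. Note that $h_V\sum_c\mathcal L^c_H(1)=1$.

Define the rescaled mechanisms by

$$
F_v(z,u)=\begin{cases}(f_v(x,u)-c_v)/h_v,& v\text{ continuous},\\ \pi_v(c_v\mid x,u),& v\text{ categorical}.\end{cases}
$$

Let $\rho=\delta^{\min(1,s^{-r})}$ and $k=\lceil\max(1,s^r)\rceil$, so that $\rho^k\le\delta\le\rho$. Put $m_0=dk\lceil s\rceil$.

We have $s\sigma_{j+1}=1+\sigma_j$ and $\sigma_{j+1}-\sigma_j=s^{-j-1}$. Hence every continuous parent $a$ of $v$ satisfies $N_{\ell(v)}h_a^s\le2\delta$, and also $N_{\ell(v)}h_a\le2\rho$ if $s>1$. Taylor's theorem gives, on the part of the domain where $|z|_\infty\le3$,

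$$
F_v(z,u)=F_v(0,u)+\rho\,F_v^1(z,u)+O(\delta). \tag{2}
$$

Here $F_v^1$ is a polynomial of degree less than $s$ in the parent coordinates, with bounded coefficients. In particular, $|F_v(z,u)-F_v(0,u)|\le1$ there.

Fix a degree $\bar m$. For continuous $v$, let $e_0,e_1,\dots$ be the orthonormal polynomials of $\mu_v$, and set

$$
\kappa_v(z,u)=\sum_{i\le\bar m}e_i(z_v)\,(\chi e_i)\big(F_v(z,u)\big).
$$

For categorical $v$, set $\kappa_v=F_v$. Let $E_H$ be the event that $|F_v(0,U)|\le2$ for all continuous $v\in H$. Define

$$
Q_H(z)=h_H^{-1}\,\mathbb E\prod_{v\in H}\kappa_v(z,U),\qquad \nu_H=h_H^{-1}\,\mathbb P(E_H).
$$

Write $c'\sim c$ if the two cells have the same categories and $|c_v'-c_v|\le3h_v$ for all continuous $v$.

**Lemma A.1.** The following hold for every $H\subseteq V$.

**(a)** If $A=H\sqcup K$, then $Q_A=Q_HQ_K$ and $\nu_A=\nu_H\nu_K$.

**(b)** On $J$, $Q_H=Q_H^0+\rho Q_H^1+O(\delta\nu_H)$, where $Q_H^0,Q_H^1\in\mathcal P_{\bar m+m_0}$ have coefficients $O(\nu_H)$. The polynomial $Q_H^0$ depends only on $z_H$, and $Q_H^1$ has degree at most $m_0$ in each coordinate outside $H$.

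**(c)** Let $p$ be a polynomial of degree at most $\bar m-m_0$ in each coordinate of $H$, whose coefficients are $O(1)$ measurable functions of the other coordinates. Then $\mathcal L_H(p)=\langle pQ_H\rangle+O(\delta\nu_H)$.

**(d)** $\mathcal L_H(1)\le\nu_H\le C\sum_{c'\sim c}\mathcal L_H^{c'}(1)$. Consequently $h_V\sum_c\nu_H^c\le C$.

*Proof.* Part (a) follows from independence.

For (b), insert (2) into the smooth, compactly supported functions $\chi e_i$ and expand to order $k-1$. Since $\rho^k\le\delta$,

$$
\kappa_v(z,u)=\kappa_v^0(z_v,u)+\rho\,\kappa_v^1(z,u)+O(\delta). \tag{3}
$$

Both terms are polynomials with bounded coefficients, of degree at most $\bar m$ in $z_v$ and at most $k\lceil s\rceil$ in each other coordinate. For categorical $v$, (3) is just (2). The product $\prod_{v\in H}\kappa_v$ vanishes on $J$ outside $E_H$. Multiply the expansions and take the expectation over $E_H$.

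For (c), fix $u$ and the coordinates outside $H$. Define $Z_v=z_v$ outside $H$, and $Z_v=F_v(Z,u)$ recursively for continuous $v\in H$. By the definition of $P_H$,

$$
\mathcal L_H(p)=h_H^{-1}\int\mathbb E\Big[p(Z)\prod_{v\in H\text{ cont.}}\chi(Z_v)\prod_{v\in H\text{ cat.}}F_v(Z,U)\Big]\,d\mu(z_{V\setminus H}). \tag{4}
$$

By (2), the bracket vanishes outside $E_H$.

On $E_H$, integrate $p\prod_{v\in H}\kappa_v$ over the continuous coordinates of $H$, parents first. When we reach $v$, its parents have already been set to their $Z$-values, so $F_v=Z_v$. If $\chi(Z_v)=0$, both the remaining integral and the bracket vanish. Otherwise $Z_v\in J_v$, and

$$\int\kappa_v\,g\,d\mu_v=\chi(Z_v)\,g(Z_v)$$

for every polynomial $g$ of degree at most $\bar m$. By (3), the product of $p$ and the other remaining factors is within $O(\delta)$ of such a polynomial in $z_v$. So this integration sets $z_v=Z_v$, multiplies by $\chi(Z_v)$, and adds an error $O(\delta)$.

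After the last step we have the bracket in (4), up to $O(\delta)$. Averaging over $u\in E_H$ and the outside coordinates proves (c).

The first inequality of (d) follows from (4). For the second, take the outside coordinates in their intervals $J_v$. On $E_H$, (2) and induction give $|Z_v|\le3$ for all $v$. Since each $\pi_v\ge1/L$, the region with $|z|_\infty\le3$ and the categories of $c$ has $P_H$-mass at least $C^{-1}h_{V\setminus H}\mathbb P(E_H)$. On this region $\sum_{c'\sim c}\chi_{c'}=1$. ∎

### A.2 Marginals, Products and Quotients

Let $M\in\mathfrak M_\Lambda$ and $M'\in\mathfrak M$. Put

$$
\Delta_m^c(H)=\sup_{p\in\mathcal P_m,\,\|p\|\le1}|(\mathcal L^c_H-\mathcal L'^c_H)(p)|,\qquad 
\Delta_m(H)=h_V\sum_c\Delta^c_m(H)=\|P_H-P'_H\|_{\delta,m}.
$$

Call $H$ *stable* if the following hold uniformly in $M,M'$ and $\delta$:

- $P_H$ has a density bounded above and away from zero;
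- for every $m$ there are $m'$ and $C$ with $\Delta_m(H)\le C(\delta+\Delta_{m'}(V))$.

The set $V$ is stable.

**Lemma A.2.**

1. An ancestral subset $H$ of a stable set $A$ is stable.
2. If $A=H\sqcup K$ and $H,K$ are stable, then $A$ is stable.
3. If $A=H\sqcup K$ and $A,K$ are stable, then $H$ is stable.

*Proof.* In part 1, $P_H$ is obtained from $P_A$ by redrawing the coordinates in $A\setminus H$ uniformly. This preserves density bounds. Averaging a test function $\sum_c\chi_cp_c$ with $\|p_c\|\le1$ over those coordinates gives a test function of the same form. Hence $\Delta_m(H)\le\Delta_m(A)$.

We prove parts 2 and 3 together. By Lemma D.1, all three of $P_A,P_H,P_K$ have densities bounded above and away from zero. By Lemma A.1(d), there is a constant $b>0$ with

$$2b\le\mathcal L_S(1)\le\nu_S\le C\qquad\text{for } S\in\{A,H,K\}\text{ and every cell.}$$

**Step 1: Discard the cells where $M'$ is irregular.** Call $c$ *good* if $\Delta_0^{c'}(S)\le b$ for all $c'\sim c$ and for both sets $S$ assumed to be stable. By Markov's inequality,

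$$h_V\cdot\#\{\text{bad cells}\}\le C\sum_S\Delta_0(S),$$

where the sum is over those two sets. On a good cell, Lemma A.1(d) gives $b\le\nu'_S\le C$ for both of them. Lemma A.1(a) then gives $\nu'\le C$ for the third set.

Now let $S$ be the third set. On a bad cell, use $\Delta_m^c(S)\le\mathcal L_S(1)+\mathcal L'_S(1)$. Both laws have total mass one, so

$$
\sum_{\text{bad}}\mathcal L'^c_S(1)\le\sum_{\text{bad}}\mathcal L^c_S(1)+\sum_{\text{good}}\Delta_0^c(S).
$$

It follows that

$$
\Delta_m(S)\le2h_V\sum_{\text{good}}\Delta_m^c(S)+Ch_V\cdot\#\{\text{bad cells}\}. \tag{5}
$$

It remains to treat a good cell, where all six masses $\nu,\nu'$ are $O(1)$.

**Step 2: Products.** Take $m\ge m_0$ and $\bar m=3m$. Write $\dot Q_S=Q_S-Q'_S$. By Lemma A.1(a),

$$\dot Q_A=Q_K\dot Q_H+Q'_H\dot Q_K.$$

Integrate this against $\psi\in\mathcal P_m$ with $\|\psi\|=O(1)$, and expand $Q_K$ and $Q_H'$ by Lemma A.1(b).

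For $i=0,1$, the polynomial $\psi Q_K^i$ lies in $\mathcal P_{5m}$. Its degree in each coordinate of $H$ is at most $m+m_0\le\bar m-m_0$. The same holds for $\psi Q_H'^i$ with $K$ in place of $H$. Lemma A.1(c) therefore gives

$$
(\mathcal L_A-\mathcal L'_A)(\psi)=\langle\psi Q_K^0\dot Q_H\rangle+O\big(\delta+\rho\,\Delta^c_{5m}(H)+\Delta^c_{5m}(K)\big). \tag{6}
$$

For the same reason, the first term on the right is $O(\delta+\Delta^c_{5m}(H))$. Together with (5), this proves part 2.

**Step 3: Quotients.** Since $2m\le\bar m-m_0$, Lemma A.1(b,c) and the lower bound on the density of $P_K$ give

$$
\langle\psi^2Q_K^0\rangle=\mathcal L_K(\psi^2)+O(\rho)\|\psi\|^2\ge C^{-1}\|\psi\|^2\qquad(\psi\in\mathcal P_m).
$$

So for each $\varphi\in\mathcal P_m$ with $\|\varphi\|\le1$, there is $\psi\in\mathcal P_m$ with $\|\psi\|=O(1)$ such that $\psi Q_K^0-\varphi$ is orthogonal to $\mathcal P_m$ in $L^2(\mu)$.

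This difference has degree at most $m$ in each coordinate of $H$, because $Q_K^0$ depends only on $z_K$. In its expansion in the product orthonormal basis, every term must therefore have an index above $m$ outside $H$. Hence it is orthogonal to every polynomial of degree at most $m$ in each coordinate outside $H$. By Lemma A.1(b), $\dot Q_H$ is within $O(\delta)$ of such a polynomial. Thus

$$
\langle\psi Q_K^0\dot Q_H\rangle=\langle\varphi\dot Q_H\rangle+O(\delta)=(\mathcal L_H-\mathcal L_H')(\varphi)+O(\delta).
$$

Substituting in (6), we obtain for every $m\ge m_0$

$$
\Delta_m^c(H)\le C\big(\delta+\Delta_{5m}^c(A)+\Delta_{5m}^c(K)+\rho\,\Delta_{5m}^c(H)\big).
$$

Apply this inequality $k$ times. The remaining term is

$$C\rho^k\Delta^c_{5^km}(H)\le C\delta(\nu_H+\nu_H')=O(\delta).$$

Together with (5), this proves part 3. ∎

### A.3 Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* We claim that if $A=H\sqcup K$ is stable, then so are $H$ and $K$. We use induction on $|A|$; the case $A=\emptyset$ is trivial. Let $v$ be the last node of $A$ in a topological order, say $v\in H$. By Lemma A.2(1), the set $A\setminus\{v\}=(H\setminus\{v\})\sqcup K$ is stable. Then $K$ is stable by induction, and $H$ is stable by Lemma A.2(3).

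It follows that every reachable set is stable. By Lemma A.2(2), so is $A^*$, the union of its districts.

Every parent of $A^*$ outside $A^*$ lies in $T$. So for measurable $g$ with $|g|\le1$,

$$
\int g\,\theta_M=\int g(x_T)\,x_Y\,dP_{A^*}=h_V\sum_c\mathcal L^c_{A^*}(g\,x_Y).
$$

In each cell, let $g_c$ be the $L^2(\mu)$ projection of $g$ onto $\mathcal P_{m_0}$. It depends only on $z_T$ and has bounded coefficients. Since $T\cap A^*=\emptyset$, Lemma A.1(b,c) with $\bar m=m_0+1$ gives

$$\mathcal L_{A^*}\big((g-g_c)x_Y\big)=O(\delta\nu_{A^*}).$$

The same holds for $M'$. Summing over cells and using Lemma A.1(d),

$$\Big|\int g\,(\theta_M-\theta_{M'})\Big|\le C\big(\delta+\Delta_{m_0}(A^*)\big).$$

Take the supremum over $g$ and use the stability of $A^*$. ∎

*Proof of Theorem 3.1.* Every test function $\sum_c\chi_cp_c$ with $\|p_c\|\le1$ is $CN_r$-Lipschitz. Hence

$$
\|P-P'\|_{\delta,m}\le C\delta^{-\sigma_r}W(P,P'). \tag{7}
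$$

Apply Theorem 3.2 with $\delta=\min\{1,W^{1/(1+\sigma_r)}\}$, or let $\delta\to0$ if $W=0$. ∎

## B Proof of Theorem 3.3

We perturb the mean of $Y$ and hide the perturbation one level at a time. Each step cancels the visible discrepancy and leaves one that oscillates on a finer scale.

### B.1 The Cancellation

Consider 1-periodic trigonometric polynomials in $\xi_0,\xi_1,\dots$. Call such a polynomial *$j$-centered* if its integral over $\xi_j$ vanishes. Say that it has *type $j$* if it depends only on $\xi_j,\xi_{j-2},\dots$; type $-1$ means constant.

Expanding in sines and cosines, any $j$-centered polynomial in $\xi_0,\dots,\xi_j$ is a finite sum

$$
\sum_{l\ge1}\Phi_l\Psi_l,\qquad \Phi_l\ \text{$j$-centered of type }j,\quad\Psi_l\text{ of type }j-1. \tag{8}
$$

**Lemma B.1.** For $r\ge1$ and $\eta>0$, there are trigonometric polynomials $B^0,B^1,G^0,G^1$ in $\xi_0,\dots,\xi_r$ with the following properties.

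1. $|B^i-1|\le\eta$, and $B^i-1$ is a sum of $j$-centered terms of type $j$, with $1\le j\le r$ and $j\equiv i\pmod 2$.
2. $G^0=\sin(2\pi\xi_0)+\sum_{j<r,\ j\text{ even}}g_j$ and $G^1=\sum_{j<r,\ j\text{ odd}}g_j$. Each $g_j$ is both $j$-centered and $(j+1)$-centered, and depends only on $\xi_{j+1}$ and $\xi_j,\xi_{j-2},\dots$.
3. $R=G^0B^1-B^0G^1$ is $r$-centered.

*Proof.* Start with $B^0=B^1=1$, $G^0=\sin(2\pi\xi_0)$ and $G^1=0$. Then $R$ is $0$-centered.

Suppose that all four functions depend only on $\xi_0,\dots,\xi_j$ and that $R$ is $j$-centered. Write $R$ as in (8). Let $w_l=\sqrt2\cos(2\pi l\xi_{j+1})$, and set

$$
b=\beta\sum_l\Psi_lw_l,\qquad g_j=-(-1)^j\beta^{-1}\sum_l\Phi_lw_l,
$$

with $\beta>0$ so small that $|b|\le\eta/r$. Add $g_j$ to the $G$ with the parity of $j$, and add $b$ to the $B$ with the other parity.

This changes $R$ by $(-1)^jg_jb$, plus terms linear in the $w_l$. The $w_l$ are orthonormal with mean zero, so the change integrates over $\xi_{j+1}$ to $-R$. The new $R$ is therefore $(j+1)$-centered. Continue until $j=r$. ∎

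### B.2 Realization by Smooth Mechanisms

Evaluate these polynomials at $\xi_j=N_jx_j$. Call the even and the odd nodes the two *sides*. Given a small amplitude $a\ge0$, we construct mechanisms for side $i$ whose c-factor is $B^i+aG^i$.

The latent variable of the side consists of a label in $\{0,\dots,I\}$ and a point $u$ of the unit cube indexed by its nodes. Here $I$ is a large constant.

- Label $0$ has probability $1/2$. Given this label, $u$ has density $2B^i-1$, and $X_j=u_j$ for all nodes of the side.
- Every other label has probability $1/(2I)$, and given it $u$ is uniform. If the label is *unassigned*, then $X_j=u_j$ for all nodes of the side.
- One nonzero label is assigned to each summand $g$ of $G^i$. Let $j$ be the index of $g$, with $j=0$ for the sine. Under this label, $X_l=u_l$ for $l\ne j$. The node $X_j$ is the $u_j$-quantile of the density $x_j\mapsto1+2Iag$, whose other arguments are read from $X_{j+1}$ and $u$.

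Averaging over labels gives the c-factor $(B^i-\tfrac12)+\tfrac12+aG^i$, as required.

Suppose that $a\le\lambda\delta$. Since $\delta N_{j+1}^s/N_j\le2^s$, Lemma D.2 shows that all mechanisms are $(s,C\lambda)$-smooth. We fix $\eta$ small in terms of $\Lambda$, and then fix $\lambda$ with $C\lambda\le L$.

Let $M_+(a)$ use amplitude $a$ on the even side and $0$ on the odd side. Let $M_-(a)$ do the reverse. By Lemma D.1, their observational densities are

$$
p_+=(B^0+aG^0)B^1,\qquad p_-=B^0(B^1+aG^1),\qquad p_+-p_-=aR. \tag{9}
$$

Both models lie in $\mathfrak M_\Lambda$ for small $\delta$. The average effect is the integral of $x_0$ against the even c-factor. By Lemma B.1(1,2),

$$
\int\theta_{M_+(a)}=\frac12-\frac a{2\pi},\qquad\int\theta_{M_-(a)}=\frac12. \tag{10}
$$

Take $a=\lambda\delta$. With the other coordinates fixed, $R$ integrates to zero over each period in $x_r$, and a period has length $1/N_r$. Testing against 1-Lipschitz functions gives

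$$W(p_+,p_-)\le Ca/N_r\le C\delta^{1+\sigma_r}.$$

Choose $\delta$ so that the right side equals $\varepsilon$. ∎

## C Proof of the Finite-Sample Results

### C.1 Proof of Theorem 4.1

Part 1 follows from Theorem 3.1 and the triangle inequality.

For each monomial $p$, the variance of $\chi_cp$ under $P$ is at most $\int\chi_c\,dP$. There are $O(\delta_n^{-D})$ cells, so Cauchy–Schwarz gives

$$
\mathbb E\|P_n-P\|_{\delta_n,m}\le C\sum_c\Big(\frac1n\int\chi_c\,dP\Big)^{1/2}\le C\big(\delta_n^{-D}/n\big)^{1/2}=C\delta_n.
$$

Changing one observation changes this seminorm by at most $2/n$. By McDiarmid's inequality, it is at most $C\delta_n+\alpha_n/2$ with probability at least $1-e^{-n\alpha_n^2/8}$.

On that event, (7) shows that the approximating model is feasible if $C_0$ is large. Every feasible model is within $2\alpha_n$ of $P$, so Theorem 3.2 gives part 2.

For part 3, choose $\hat M\in\mathfrak M$ minimizing $\|P^{\hat M}-P_n\|_{\delta_n,m}$ to within $\delta_n$. The choice can be made measurably from a countable dense set. Then

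$$\|P^{\hat M}-P\|_{\delta_n,m}\le2\|P_n-P\|_{\delta_n,m}+\delta_n,$$

and Theorem 3.2 applies. ∎

### C.2 Proof of Theorem 4.2

Fix an integer $m\ge1$ and put $N=N_r$. Apply Lemma B.1 at depth $r-1$, and write $R=\sum_{l\le l_0}\Phi_l\Psi_l$ as in (8), scaled so that $|\Psi_l|\le1/2$.

**Step 1: Local parameters.** Write $z=(z_1,\dots,z_p)$ for the values of $Z_1,\dots,Z_p$. For $c\in\{0,\dots,N\}^p$, let $\chi_c(z)=\prod_i\chi(Nz_i-c_i)$. Define $\tilde\chi_c$ in the same way from a smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $[c]$ be the residue of $c$ modulo $4$.

For each residue $[c]$ and each $i\le m+1$, choose two smooth 1-periodic functions:

- a bump $\varphi_{[c],i}$ of integral one, such that all the bumps have disjoint supports;
- a function $\psi_{[c],i}$ of integral zero, equal to $1$ on the support of $\varphi_{[c],i}$ and to $0$ on the supports of the other bumps.

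Take $\tau$ and the priors $\Pi_0,\Pi_\tau$ from Lemma D.3, with a small $\eta'$. For a hypothesis $\tau_*\in\{0,\tau\}$, draw $(\alpha_c,\beta_c)\sim\Pi_{\tau_*}$ independently for each $c$. Define

$$
q=1+\sum_{c,i}(\alpha_{c,i}-1)\,\tilde\chi_c(z)\,\psi_{[c],i}(Nz_0-\omega),\qquad
\gamma=\sum_{c,i}\frac{\beta_{c,i}}{\alpha_{c,i}}\,\chi_c(z)\,\varphi_{[c],i}(Nz_0-\omega).
$$

As functions of $(Nz_0,Nz,\omega)$, both have uniformly bounded derivatives. Wherever $\chi_c\varphi_{[c],i}\neq0$ we have $q=\alpha_{c,i}$. Hence

$$
\int\gamma\,d\omega=\tau_*,\qquad q\gamma=\sum_{c,i}\beta_{c,i}\,\chi_c\,\varphi_{[c],i}. \tag{11}
$$

Let $p_\pm$ be the densities in (9) with $a=\lambda\delta\tau$. We will realize the observational density

$$
q\cdot(p_-+\lambda\delta R\gamma). \tag{12}
$$

Put $\bar\gamma=\gamma-\tau_*$. By (9), the second factor equals $p_\pm+\lambda\delta R\bar\gamma$, with sign $+$ if $\tau_*=\tau$ and sign $-$ if $\tau_*=0$.

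**Step 2: Realization.** Let the third confounder be uniform on $[0,1]^{p+1}$. The nodes $Z_1,\dots,Z_p$ copy $p$ of its coordinates. The node $Z_0$ reads these coordinates and $\Omega$, and applies the quantile function of $z_0\mapsto q$ to the remaining coordinate. This district has c-factor $q$. By Lemma D.2, the mechanism of $Z_0$ is $(s,C/N)$-smooth in $\Omega$.

For the other district, start from $M_\pm(a)$ with the sign chosen above. On each side, designate $l_0$ unassigned labels as *links* $1,\dots,l_0$. Add three independent uniform variables $\omega_+,\omega_-,\omega_0$ to the latent variable of the side containing $X_{r-1}$. Add a sign $\epsilon$ to the latent variable of the other side. Then modify the model as follows.

- Under link $l$ on the first side, generate $X_{r-1}$ by the quantile function of the density
$$1+(2I)^2\lambda\delta\,\Phi_l\,\big(\gamma(Z_0,Z,\omega_+)-\gamma(Z_0,Z,\omega_-)\big).$$
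- Under link $l$ on the second side, let $\epsilon$ have conditional law $(1+\epsilon\Psi_l)/2$ given $u$. Under all other labels it is a fair sign.
- Set $\Omega=\omega_\epsilon$ if both sides carry the same link, and $\Omega=\omega_0$ otherwise.

To compute the c-factor, condition on the labels, the $\omega$'s and $\epsilon$, and apply Lemma D.1 to the two sides.

If the sides do not carry the same link, then $\Omega$ is uniform and independent of the rest. After averaging over $\omega_\pm$ and $\epsilon$, a link acts exactly as an unassigned label.

Both sides carry link $l$ with probability $(2I)^{-2}$. The density of $(x,\omega)$ is then

$$
\sum_{\epsilon=\pm1}\frac{1+\epsilon\Psi_l}2\,\big(1+\epsilon(2I)^2\lambda\delta\,\Phi_l\bar\gamma\big)=1+(2I)^2\lambda\delta\,\Phi_l\Psi_l\bar\gamma .
$$

So the c-factor is $p_\pm+\lambda\delta R\bar\gamma$, and Lemma D.1 gives (12).

By Lemma D.2, the new mechanism of $X_{r-1}$ is $(s,C\lambda)$-smooth. Choose $\eta$ and $\eta'$ small, and then $\lambda$ small. For small $\delta$, all these models belong to $\mathfrak M_\Lambda$.

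The law of $Y(t)$ is the same as in $M_\pm(a)$. By (10), the average effect is constant under each hypothesis, and the two values differ by $\lambda\delta\tau/(2\pi)$.

**Step 3: Indistinguishability.** By (11), the density (12) is affine in the parameters. The pair $(\alpha_c,\beta_c)$ enters only when $z\in\operatorname{supp}\tilde\chi_c$.

Suppose that no such support contains more than $m$ observations. The likelihood is then a polynomial of degree at most $m$ in each pair, so its expectations under the two priors agree.

The total variation distance between the two mixtures is therefore at most the probability of the remaining samples. By a union bound, this is at most

$$
(N+1)^p\big(n\Lambda(4/N)^p\big)^{m+1}\le Cn^{m+1}\delta^{\,mp\sigma_r}.
$$

It is at most $1/2$ when $\delta=C^{-1}n^{-(1+1/m)/(p\sigma_r)}$.

For any estimator of $\int\theta$, the sum of its mean absolute errors under the two mixtures is then at least half the gap $\lambda\delta\tau/(2\pi)$. Integrating an estimator of $\theta$ transfers this bound to $\mathcal R_n$. Since $m$ is arbitrary, the theorem follows. ∎

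### C.3 Proof of Corollary 4.3

In reverse topological order, the $i$-th node has level at most $i-1$. Theorems 4.1 and 4.2 therefore give

$$
\max_{2\le r\le d-3}(d-r-2)\,\sigma_r\ \le\ e_s(d)\ \le\ 2+\sum_{j<d}\sigma_j .
$$

For $s>1$, use $\sigma_r=(1-s^{-r})/(s-1)$ and take $r=\lceil\log_sd\rceil$ when $d$ is large. For $s=1$, use $\sigma_r=r$ and take $r=\lceil(d-2)/2\rceil$. For $s<1$, use $\sigma_r=\Theta(s^{-r})$ and take $r=d-3$. ∎

## D Technical Lemmas

The first lemma is the factorization of Tian and Pearl [22], in the form needed for general latent spaces.

**Lemma D.1.** Let $A=H\sqcup K$.

1. If $P_H$ and $P_K$ have densities, then their product is a density of $P_A$.
2. If $P_A$ has a density in $[1/\Lambda',\Lambda']$, then $P_H$ and $P_K$ have densities in $[\Lambda'^{-2d},\Lambda'^{2d}]$.

*Proof.* Number the nodes topologically, and count the categorical noises among the latent variables. Let $U_H,U_K$ be the latent variables entering $H,K$. By induction on $j$, we construct finite kernels $\alpha_j(x_{\le j},du)$ and $\beta_j(x_{\le j},du')$, with total masses $a_j$ and $b_j$, such that:

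- $(X_{\le j},U_H)$ has law $\alpha_j\,dx$ under $P_H$;
- $(X_{\le j},U_K)$ has law $\beta_j\,dx$ under $P_K$;
- $(X_{\le j},U_H,U_K)$ has law $\alpha_j\otimes\beta_j\,dx$ under $P_A$.

For $j=0$ this is independence. If $j+1\notin A$, keep both kernels.

If $j+1\in H$, keep $\beta_j$. The first and third laws are both extended by a point mass at $f_{j+1}(x,u)$. Let $\zeta(x,\cdot)$ be the image of $\alpha_j(x,\cdot)$ under $f_{j+1}(x,\cdot)$. Then $X_{\le j+1}$ has law $\zeta\,dx$ under $P_H$ and law $b_j\zeta\,dx$ under $P_A$.

Under either hypothesis, $\zeta(x,\cdot)$ is absolutely continuous for almost every $x$. In part 2 this uses that $a_jb_j$ is a marginal density of $P_A$, and so is positive. Disintegrating over $x_{j+1}$ gives $\alpha_{j+1}$. The case $j+1\in K$ is symmetric.

At the end, the three densities are $a_d$, $b_d$ and $a_db_d$. In part 2, $a_d=\prod_{j\in H}p_j/p_{j-1}$, where $p_j=a_jb_j\in[1/\Lambda',\Lambda']$. The same argument applies to $b_d$. ∎

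**Lemma D.2.** Let $g(\xi,\zeta)$ be smooth, and 1-periodic with mean zero in $\xi$. Suppose that $g$ and its derivatives up to order $\lceil s\rceil$ are bounded by $a\le1/2$. For an integer $N\ge1$, the quantile function of the density $x\mapsto1+g(Nx,\zeta)$ on $[0,1]$ is

$$u\mapsto u+N^{-1}\Gamma(Nu,\zeta),$$

where $\Gamma$ and its derivatives up to order $\lceil s\rceil$ are $O(a)$. If $\zeta=N'x'$ with $N'\ge1$, the quantile is $(s,CaN'^s/N)$-smooth in $x'$.

*Proof.* The primitive $G(\xi,\zeta)=\int_0^\xi g$ is periodic, and its derivatives up to order $\lceil s\rceil$ are $O(a)$. The distribution function is $x+N^{-1}G(Nx,\zeta)$.

Let $\xi(v,\zeta)$ solve $\xi+G(\xi,\zeta)=v$. Since $1+g\ge1/2$, its derivatives of orders $1,\dots,\lceil s\rceil$ are bounded. The chain rule gives the bounds on $\Gamma=-G(\xi(v,\zeta),\zeta)$.

The $i$-th derivatives of $N^{-1}\Gamma$ in $x'$ are $O(aN'^i/N)$. Interpolating between $i=\lceil s\rceil-1$ and $i=\lceil s\rceil$ gives the Hölder bound. ∎

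**Lemma D.3.** Let $m\ge1$, $k=m+1$ and $\eta'\in(0,1/2)$. There are $\tau\in(0,1]$ and finitely supported laws $\Pi_0,\Pi_\tau$ on pairs $(\alpha,\beta)\in[1-\eta',1+\eta']^k\times[-1,1]^k$ with the same moments up to degree $m$, such that $\sum_i\beta_i/\alpha_i$ equals $0$ under $\Pi_0$ and $\tau$ under $\Pi_\tau$.

*Proof.* Let $S$ be the set where $\sum_i\beta_i/\alpha_i=0$, $|\alpha_i-1|<\eta'$ and $|\beta_i|<1/2$. It is the graph of $\beta_k=-\alpha_k\sum_{i<k}\beta_i/\alpha_i$ over a nonempty open set. A polynomial that vanishes on $S$ therefore vanishes identically after this substitution.

The polynomial $\sum_i\beta_i\prod_{j\ne i}\alpha_j$ is linear in $\beta_k$, with coprime coefficients and with this root. By Gauss's lemma it divides every polynomial that vanishes on $S$. Its degree is $k>m$, so no nonzero polynomial of degree at most $m$ vanishes on $S$.

Hence the vectors of nonconstant monomials of degree at most $m$, evaluated on $S$, affinely span their ambient space. Choose points of $S$ whose vectors form a full-dimensional simplex, and let $\Pi_0$ be uniform on them.

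Now add $\tau\alpha_1$ to $\beta_1$ at each point. For small $\tau$, the perturbed simplex still contains the original barycenter. The barycentric coordinates of that point define $\Pi_\tau$. ∎

**Lemma D.4.** For every $M\in\mathfrak M$ there are NCMs with tanh activations, and softmax outputs at categorical nodes, that satisfy Assumption 2.2 with constant $2L$ and whose observational laws converge to $P^M$ in $W$.

*Proof.* Write each latent variable as a measurable function of a uniform variable. Let $g(x,u)$ be a mechanism, with $x$ its continuous parents. Replace it by $\mathbb E\,g\big((1-\varepsilon)(x,u)+\varepsilon\xi\big)$, where $\xi$ has a smooth density supported inside the unit cube.

The new function is infinitely differentiable and still satisfies Assumption 2.2. As $\varepsilon\to0$, it converges to $g$ in $L^1(du)$ for each $x$. By equicontinuity, its supremum distance to $g$ over $x$ tends to zero in probability.

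Shrink each $f_v$ slightly toward $1/2$, and interpolate smoothly in the categorical arguments. Networks with tanh activation are dense in $C^{\lceil s\rceil}$ on compact sets [9], so we can approximate $f_v$ and $\log\pi_v$ in that norm. Couple the models through the same latent variables and categorical noises. Induction along a topological order shows that every $X_v$ converges in probability. ∎
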